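# How much power does a minimal volume guarantee in the linear Gaussian model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tardivel, Servien and Concordet control the familywise error rate in a full-rank linear Gaussian model with known covariance by using the rectangular acceptance region of minimal volume. We ask how much power this choice can lose against the best rectangle, power being averaged over the $p$ coefficients. For each level $\alpha\le 1/2$, we bound how far any other rectangle of that level can lower the thresholds. The bounds involve neither $p$ nor the covariance. At level 5%, fewer than 1% of the thresholds can be halved, even by giving up all the other tests.

Fix $\alpha$ and a tolerance on the power. In the worst case, the increase in effect size needed to catch up with the best rectangle is asymptotic to $\sqrt{\log\log p}$ standard errors, against $\sqrt{2\log p}$ for the max-T procedure. Nevertheless, along some sequence of covariances and effect sizes, the minimal volume has power tending to 0 while max-T has power tending to 1. Averaging the log-volume over the levels below $\alpha$ makes the needed increase bounded. The resulting thresholds solve a convex problem and never exceed Bonferroni's.

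**Keywords:** Familywise error rate, Minimal volume, Average power, Oracle inequality, Gaussian measure.

## 1 Introduction

Our observations follow the linear Gaussian model

$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Gamma). \tag{1}$$

The $n\times p$ matrix $X$ has rank $p$, and $\Gamma$ is known and invertible. The hypotheses $\mathcal H_i:\beta_i^*=0$ are tested with $T_i=\hat\beta_i^{\rm mle}/\mathrm{se}(\hat\beta_i^{\rm mle})$. We write $T=\theta+Z$, where $\theta$ is the vector of standardized effects and $Z\sim\mathcal N(0,C)$. Any invertible correlation matrix $C$ can occur.

Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail, and let $G=2\Phi-1$. Throughout, $0<\alpha\le1/2$ and

$$z_u=\Phi^{-1}(1-u/2),\qquad z=z_\alpha,\qquad w=\Phi^{-1}(1-\alpha).$$

For $S\subset[\![1,p]\!]$, put

$$F_S(b)=\mathbb P(|Z_i|\le b_i\text{ for all }i\in S),\qquad F=F_{[\![1,p]\!]}. \tag{2}$$

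We call $b\in(0,+\infty]^p$ *valid* if $F(b)\ge1-\alpha$. This forces $b_i\ge z$ for all $i$. Rejecting $\mathcal H_i$ when $|T_i|>b_i$ then controls the familywise error rate (FWER) at level $\alpha$. An infinite threshold means that a test is given up. Bonferroni's procedure uses $b_i=z_{\alpha/p}$. The max-T procedure uses the smallest valid constant vector, denoted $b^{\rm T}$.

Tardivel, Servien and Concordet [preprint; see also 2021] propose to use

$$b^*\in\operatorname{argmin}\Big\{\prod_{i=1}^p b_i\ :\ b\text{ valid}\Big\}. \tag{3}$$

They prove that a minimizer exists, and their simulations show gains in power. Below, $b^*$ is any minimizer. Since the volume is only a proxy for power, one may ask how good a proxy it is: *how much power can $b^*$ lose against thresholds tuned directly for power?*

We measure power at the effect size $c$ by

$$\mathrm{Pow}(b,c)=\frac1p\sum_{i=1}^p\Phi(c-b_i). \tag{4}$$

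Suppose that the active set is drawn uniformly among sets of a given size, with $|\theta_i|=c$ on it. Then (4) is the expected proportion of active coefficients detected with the right sign. Counting wrong signs too would add at most $\bar\Phi(c+z)$. Given a tolerance $\tau\in(0,1)$, the *delay* of a vector $a$ is

$$D_\tau(a)=\inf\big\{\Delta\ge0:\ \mathrm{Pow}(a,c+\Delta)\ge \mathrm{Pow}(b,c)-\tau\ \text{ for all }c\ge0\text{ and all valid }b\big\}. \tag{5}$$

Thus $a$ is compared with an oracle that chooses its rectangle knowing $C$ and $c$.

Earlier optimality results have other targets. Naiman [1984] studies the average width of confidence bounds. Lehmann et al. [2005] prove maximin properties of stepwise tests among monotone procedures, and Rosset et al. [2022] compute procedures that are optimal for a specified power objective.

Two works are closer to ours. Meinshausen et al. [2011] compare the Westfall–Young procedure with an oracle restricted to one common threshold, under block dependence and sparsity. Montiel Olea and Plagborg-Møller [2019] show that $b^{\rm T}$ minimizes the worst-case regret over loss functions of the side lengths. Such a loss may concentrate on one coefficient, whereas (4) gives all coefficients the same weight. We know of no earlier bound on the power lost by $b^*$ that is uniform over covariances and competing rectangles.

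We prove that, for fixed $\alpha$ and $\tau$, as $p\to\infty$,

$$\sup_C D_\tau(b^{\rm T})\sim\sqrt{2\log p},\qquad \sup_C D_\tau(b^*)\sim\sqrt{\log\log p},\qquad \sup_C D_\tau(b^\circ)=O(1).$$

Here $b^\circ$ is a new vector obtained from a small change in the volume criterion. The guiding idea comes from fair division, where optimizing a product protects each coalition in proportion to its size [Fain et al., 2016]. We turn it into bounds on thresholds with the Gaussian inequalities of Ehrhard [1983] and of Latała and Oleszkiewicz [1999].

Section 2 examines matrices with two blocks, which reveal what can go wrong. Section 3 proves that no other matrix is much worse. Section 4 introduces $b^\circ$, and Section 5 treats the max-T and stepdown procedures. The unfavourable matrix and the proofs are given in two appendices.

## 2 Two-blocks case

Let $M_k(\rho)$ be the $k\times k$ correlation matrix with all off-diagonal entries equal to $\rho$. Matrices with two such diagonal blocks are the third example of Tardivel et al. When both correlations approach 1, the thresholds can be computed. Put

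$$h(x)=\frac{2x\varphi(x)}{G(x)}=\Big(\int_0^1e^{x^2(1-u^2)/2}\,du\Big)^{-1}.$$

This function is strictly decreasing on $(0,+\infty)$.

**Proposition 1** *Fix $1\le k<p$, and let $\eta=k/p$ and $C=\mathrm{diag}(M_k(\rho),M_{p-k}(\rho))$. As $\rho\to1$, the coordinates of $b^*$ tend to $x$ on the first block and to $y$ on the second, where $(x,y)$ is the unique positive solution of*

$$G(x)G(y)=1-\alpha,\qquad \frac{h(x)}{\eta}=\frac{h(y)}{1-\eta}. \tag{6}$$

A small block is therefore given a large threshold. For $k=1$ and $p\to\infty$, (6) gives $h(x)\le h(z)/(p-1)$, hence $2\bar\Phi(x)\sim h(x)/x^2=o(1/p)$. So $b^*$ can exceed Bonferroni's threshold on some coordinates.

With two different correlations, almost all coordinates can be penalized.

**Proposition 2** *Fix $\alpha$ and $r\in[0,1)$. There are invertible matrices $C_p$ with two equicorrelated diagonal blocks, and effect sizes $c_p\to\infty$, such that for every choice of the minimizers,*

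$$\mathrm{Pow}(b^{\rm T},c_p)\to1\qquad\text{and}\qquad \mathrm{Pow}\big(b^*,c_p+r\sqrt{\log\log p}\big)\to0 .$$

Taking $r=0$ shows that reducing the volume of the classical region can asymptotically destroy all of its power.

## 3 General case: when no rectangle does much better

For a finite vector $a$, let

$$N_t(a,b)=\frac1p\,\#\{i:\ b_i\le a_i/t\}$$

be the proportion of its thresholds that $b$ divides by at least $t$. Let $\Delta_0\in(0,1]$ be the positive root of $\Delta_0(w+\Delta_0)=1$.

**Theorem 1** *For every $p$, every $C$ and every valid $b$,*

$$\frac1p\sum_{i=1}^p\Big(1-\frac{b_i}{b_i^*}\Big)_+\le\frac{\Delta_0\,\varphi(w+\Delta_0)}{2z\varphi(z)}, \tag{7}$$

*and, for $t\ge1+\Delta_0/z$,*

$$N_t(b^*,b)\le\frac{tz-w}{tz-z}\;t\,e^{-(t^2-1)z^2/2}. \tag{8}$$

*With suprema taken over $p$, $C$ and $b$, these bounds are sharp in the following sense.*

1. *As $\alpha\to0$, the supremum of the left side of (7) and its right side are both asymptotic to $1/(ez^2)$.*
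2. *The supremum of the left side of (8) is at least $h(tz)/(h(tz)+h(z))$. For fixed $\alpha$ and $t\to\infty$, this is $1-\alpha+o(1)$ times the right side.*

Minimality of the volume says that lowering some thresholds must be paid for by raising others. In Theorem 1 the competitor may raise thresholds for free, even to infinity. At $\alpha=0.05$, it still saves less than 8.8% on average. Proposition 1 with $\eta=1/2$ shows that a saving of 6.1% is possible.

To compare powers, we count only the coordinates on which $a$ is behind:

$$\mathcal L(a,b;c,\Delta)=\frac1p\sum_{i=1}^p\big(\Phi(c-b_i)-\Phi(c+\Delta-a_i)\big)_+ .$$

This quantity is at least $\mathrm{Pow}(b,c)-\mathrm{Pow}(a,c+\Delta)$.

**Theorem 2** *For every $p$, every $C$, every valid $b$, every $c\ge0$ and every $\Delta\ge\Delta_0$,*

$$\mathcal L(b^*,b;c,\Delta)\le(c+\Delta+1)\,\frac{\varphi(w+\Delta)}{2z\varphi(z)}. \tag{9}$$

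*Moreover, for fixed $\alpha$ and $\tau$, and whichever minimizers are chosen,*

$$\lim_{p\to\infty}\frac{\sup_C D_\tau(b^*)}{\sqrt{\log\log p}}=1 .$$

For a large effect $c$, (9) says that $b^*$ catches up with the oracle by the effect $c+(1+o(1))\sqrt{2\log c}$, uniformly in $p$ and $C$. The iterated logarithm arises because the relevant effects are at most of order $\sqrt{\log p}$.

## 4 A new procedure based on the averaged volume

For $\delta\in(0,+\infty)^p$, let $\lambda_u(\delta)$ be the $1-u$ quantile of $\max_i\delta_i|Z_i|$. Problem (3) amounts to minimizing $\prod_i\lambda_\alpha(\delta)/\delta_i$. We minimize instead

$$V(\delta)=\frac1\alpha\int_0^\alpha\log\prod_{i=1}^p\frac{\lambda_u(\delta)}{\delta_i}\;du . \tag{10}$$

For a minimizer $\delta^\circ$, we set $b_i^\circ=\lambda_\alpha(\delta^\circ)/\delta_i^\circ$.

**Theorem 3** *For every $p$ and $C$, the vector $b^\circ$ exists, is unique, and satisfies $F(b^\circ)=1-\alpha$. It has the following properties.*

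1. *The vector $\log b^\circ$ is the unique minimizer of the convex function*
$$J(x)=\frac1p\sum_{i=1}^px_i+\frac1\alpha\,\mathbb E\Big(\max_i\,(\log|Z_i|-x_i)\Big)_+ . \tag{11}$$
2. *For every nonempty $S\subset[\![1,p]\!]$,*
$$1-F_S(b^\circ)\ge\alpha|S|/p. \tag{12}$$
*In particular, $b_i^\circ\le z_{\alpha/p}$ for all $i$.*
3. *Each $b_i^\circ$ is a nonincreasing function of $\alpha$.*
4. *For every valid $b$ and all $t\ge1$, $c\ge0$, $\Delta\ge0$,*
$$N_t(b^\circ,b)\le\frac{2\bar\Phi(tz)}{\alpha},\qquad \mathcal L(b^\circ,b;c,\Delta)\le\frac{\bar\Phi(w+\Delta)}{\alpha}. \tag{13}$$
*Hence $D_\tau(b^\circ)\le\Phi^{-1}(1-\alpha\tau)-w$.*

*No rule for choosing finite valid thresholds can, for all $p$ and $C$, improve the first bound in (13) by a factor larger than $-\log(1-\alpha)/\alpha+o(1)$ as $t\to\infty$.*

The last factor is about 1.026 at $\alpha=0.05$. By property 3, a hypothesis rejected at one level stays rejected at larger levels.

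The passage from (10) to (11) is the formula of Rockafellar and Uryasev [2000] for the conditional value-at-risk. Minimizing $J$ splits the rejection region into $p$ cells of equal probability, as in semi-discrete optimal transport [Aurenhammer et al., 1998]. The fair bands of Liebl and Reimherr [2023] and Bastian [2026] also share out the error. They bound it from above on each cell of a fixed partition, whereas (12) bounds it from below on every subset.

The procedure has three steps.

1. Compute the standard errors and the correlation matrix $C$ from $(X^T\Gamma^{-1}X)^{-1}$.
2. Minimize $J$ and exponentiate the minimizer to get $b^\circ$.
3. Reject $\mathcal H_i$ if $|\hat\beta_i^{\rm mle}|>b_i^\circ\,\mathrm{se}(\hat\beta_i^{\rm mle})$.

If the expectation in (11) is replaced by an average over simulated vectors, step 2 becomes a linear program. Our guarantees concern the exact minimizer.

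## 5 Comparison with the classical procedures

### 5.1 Comparison with the max-T procedure

Although max-T wins in Proposition 2, its own worst case is much worse.

**Proposition 3** *For fixed $\alpha$ and $\tau$, $\sup_CD_\tau(b^{\rm T})\sim\sqrt{2\log p}$ as $p\to\infty$. For every $t>1$, the supremum of $N_t(b^{\rm T},b)$ over $p$, $C$ and valid $b$ equals 1.*

| | max-T | Minimal volume | Averaged volume |
|---|---|---|---|
| $t=1.5$ | 1 | between 0.11 and 0.18 | at most 0.066 |
| $t=2$ | 1 | between 0.0059 and 0.0074 | at most 0.0018 |

Table 1: Supremum, over $p$ and $C$, of the proportion of thresholds that a valid competitor can divide by $t$, at $\alpha=0.05$. The entries are evaluated from Theorems 1 and 3 and Proposition 3.

### 5.2 Comparison with stepdown procedures

Tardivel et al. suggest that a stepdown version could add power. We can bound this gain for every closed procedure [Marcus et al., 1976] built on rectangles.

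For each nonempty $I\subset[\![1,p]\!]$, choose $b^I\in(0,+\infty]^I$ with $F_I(b^I)\ge1-\alpha$. The closed procedure rejects $\mathcal H_i$ if every $I$ containing $i$ has an element $j$ with $|T_j|>b_j^I$. Examples are the procedure of Holm [1979], the max-T stepdown of Romano and Wolf [2005], and the closure of the minimal volume tests.

Draw the active set $\mathcal A$ uniformly among sets of size $k\ge1$, independently of $Z$. Let $|\theta_i|=c>0$ on $\mathcal A$ and $\theta_i=0$ elsewhere. Write $\mathrm{Pow}_k^{\rm cl}(c)$ for the expected proportion of $\mathcal A$ that the closed procedure rejects with the right sign.

**Proposition 4** *Let $\Delta\ge\Delta_0$. Take either $a=b^*$ with $E$ the right side of (9), or $a=b^\circ$ with $E=\bar\Phi(w+\Delta)/\alpha$. Every closed procedure built on rectangles satisfies*

$$\mathrm{Pow}_k^{\rm cl}(c)\le\mathrm{Pow}(a,c+\Delta)+\alpha+\frac{p}{p-k+1}\,E .$$

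The vectors $b^I$ may be tuned to $C$, $c$ and $k$. When at most half of the coefficients are active, the last term is at most $2E$.

## 6 Conclusions

For a known covariance and $\alpha\le1/2$, the volume is a good proxy for average power. No other rectangle can substantially lower many of the thresholds, and the worst-case delay is asymptotic to $\sqrt{\log\log p}$. This quantity is below 2 for $p\le10^{20}$. Proposition 2 therefore rules out a general dominance theorem, but says little against the procedure in practice.

Averaging the log-volume over the levels gives a bounded delay, a convex problem and thresholds never above Bonferroni's. All our comparisons average over the position of the active coefficients, and they concern rectangles and their closures. They do not cover procedures with arbitrary rejection regions.

## 7 Appendix 1: construction of the matrix $C_p$

For large $p$, set

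$$\ell=\sqrt{\log\log p},\qquad L=\sqrt{2\log p},\qquad R=L/\ell,\qquad m=\lceil p/\ell\rceil .$$

Split $[\![1,p]\!]$ into a block $A$ of size $p-m$ and a block $B$ of size $m$. With $\xi,\xi',W_1,\dots,W_p$ independent standard normal variables, define

$$Z_j=\sqrt{1-\ell^{-2}}\;\xi+W_j/\ell\quad(j\in A),\qquad Z_j=\sqrt{1-p^{-2}}\;\xi'+W_j/p\quad(j\in B).$$

The correlation matrix is $C_p=\mathrm{diag}\big(M_{p-m}(1-\ell^{-2}),M_m(1-p^{-2})\big)$.

Most thresholds on $A$ must be at least of order $R$, so raising them by $\ell$ changes their logarithms very little. The volume criterion accepts this increase in order to give slightly more of the error rate to $B$. The next two lemmas make this precise for fixed $\alpha$.

**Lemma 1** *For large $p$, the max-T threshold of $C_p$ is at most $R+z+1$.*

**Lemma 2** *Fix $s\in(0,1)$. For large $p$ and every minimizer $b^*$ associated with $C_p$, fewer than $m$ indices $j\in A$ satisfy $b_j^*\le R+(1-s)\ell$.*

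## 8 Appendix 2: Proofs

We use three published results. Let $\gamma$ be a standard Gaussian measure, and let $K,K'$ be closed convex sets of positive measure.

- For $0\le u\le1$, $\Phi^{-1}\gamma((1-u)K+uK')\ge(1-u)\Phi^{-1}\gamma(K)+u\,\Phi^{-1}\gamma(K')$ [Ehrhard, 1983].
- For $s\geq0$, the Euclidean $s$-neighbourhood $K_s$ satisfies $\Phi^{-1}\gamma(K_s)\ge\Phi^{-1}\gamma(K)+s$ [Sudakov and Tsirelson, 1974; Borell, 1975].
- If $K=-K$ and $\gamma(K)=G(x)$, then $\gamma(tK)\ge G(tx)$ for $t\ge1$ [Latała and Oleszkiewicz, 1999].

For nonempty $S$, put $g_S=\Phi^{-1}\circ F_S$. We write $\mathbf 1$ for the vector of ones.

**Lemma A** *On $(0,+\infty)^S$:*

1. *$g_S$ is concave;*
2. *$g_S(b+s\mathbf 1)\ge g_S(b)+s$ for $s\ge0$;*
3. *if $F_S(b)\ge1-\alpha$, then $F_S(tb)\ge G(tz)$ for $t\ge1$.*

**Proof** Choose unit vectors $v_i$ with Gram matrix $C$. Then $F_S(b)=\gamma(K(b))$, where $K(b)=\{x:|\langle v_i,x\rangle|\le b_i\text{ for all }i\in S\}$. We have

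$$(1-u)K(b)+uK(b')\subset K((1-u)b+ub'),\qquad K(b)_s\subset K(b+s\mathbf 1),\qquad tK(b)=K(tb).$$

The three results above give the three claims. □

Since $C$ is invertible, $F_S$ is continuously differentiable, and for $i\in S$,

$$\partial_iF_S(b)=2\varphi(b_i)\,\mathbb P\big(|Z_j|\le b_j\text{ for all }j\in S\setminus\{i\}\mid Z_i=b_i\big).$$

Consequently,

$$0<\partial_iF\le\partial_iF_S. \tag{14}$$

**Lemma B** *The number $\kappa=b_i^*\,\partial_iF(b^*)$ does not depend on $i$, and $p\kappa\ge2z\varphi(z)$.*

**Proof** We have $F(b^*)=1-\alpha$, since otherwise $b^*$ could be shrunk. The first claim is the Lagrange condition for minimizing $\sum_i\log b_i$, which also underlies Proposition 2 of Tardivel et al. By Lemma A, $F(tb^*)\ge G(tz)$ for $t\ge1$, with equality at $t=1$. Comparing right derivatives at 1 gives $p\kappa\ge2z\varphi(z)$. □

The next lemma is the main step.

**Lemma C** *Let $b$ be valid, let $S$ be a nonempty set on which $b_i\le b_i^*$, and let $v=g_S(b^*)$. Then $v\ge w$ and*

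$$\frac1p\sum_{i\in S}\Big(1-\frac{b_i}{b_i^*}\Big)\le\psi(v),\qquad\text{where }\ \psi(v)=\frac{(v-w)\varphi(v)}{2z\varphi(z)} .$$

*The function $\psi$ increases on $[w,w+\Delta_0]$ and decreases afterwards.*

**Proof** Since $F_S(b)\ge F(b)\ge1-\alpha$, we have $v\ge g_S(b)\ge w$. Using Lemma B, then (14), then the concavity of $g_S$, we get

$$\begin{aligned}
\kappa\sum_{i\in S}\Big(1-\frac{b_i}{b_i^*}\Big)&=\sum_{i\in S}(b_i^*-b_i)\,\partial_iF(b^*)\\
&\le\varphi(v)\sum_{i\in S}(b_i^*-b_i)\,\partial_ig_S(b^*)\\
&\le\varphi(v)\big(v-g_S(b)\big)\le(v-w)\varphi(v).
\end{aligned}$$

Divide by $p\kappa\ge2z\varphi(z)$. Finally, $\psi'(v)$ has the sign of $1-v(v-w)$. □

**Proof (Proposition 1)** Bonferroni's vector is valid. So for every $\rho$, the vector $b^*$ lies in the compact set $\{b:\ b_i\ge z,\ \prod_ib_i\le z_{\alpha/p}^{\,p}\}$. Let $b^\infty$ be a limit point as $\rho\to1$.

The vector $Z$ converges in law to $(\xi,\dots,\xi,\xi',\dots,\xi')$, with $\xi,\xi'$ independent standard normal variables. The corresponding coverage is

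$$F^\infty(b)=G\big(\min_{i\le k}b_i\big)\,G\big(\min_{i>k}b_i\big).$$

The limit law gives no mass to the boundary of a rectangle, so $F^\infty(b^\infty)=1-\alpha$.

Let $b$ be finite with $F^\infty(b)\ge1-\alpha$, and let $t>1$. Then $tb$ is valid for $\rho$ close to 1, so $\prod_ib_i^\infty\le t^p\prod_ib_i$. Letting $t\to1$ shows that $b^\infty$ minimizes the volume for $F^\infty$.

Replacing each coordinate by the minimum over its block leaves $F^\infty$ unchanged. Hence $b^\infty$ is constant on each block, with values $x$ and $y$. These minimize $\eta\log x+(1-\eta)\log y$ subject to $G(x)G(y)=1-\alpha$, and the Lagrange condition gives (6). Along this constraint, $y$ decreases as $x$ increases, so $h(x)/h(y)$ is strictly decreasing. The solution of (6), and therefore the limit point, is unique. □

**Proof (Theorem 1)** Inequality (7) is Lemma C for $S=\{i:b_i\le b_i^*\}$, together with $\psi\le\psi(w+\Delta_0)$. Here and below, there is nothing to prove when $S$ is empty.

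For (8), take $S=\{i:tb_i\le b_i^*\}$ and $u=\Phi^{-1}(G(tz))$. Part 3 of Lemma A gives $g_S(b^*)\ge u$. Part 2, in dimension one, gives $u\ge w+(t-1)z\ge w+\Delta_0$. Lemma C therefore yields

$$(1-1/t)\,N_t(b^*,b)\le\psi(u).$$

Since $\bar\Phi(u)=2\bar\Phi(tz)$, we have $u\le tz$. Since $\varphi/\bar\Phi$ is increasing, we also have $\varphi(u)\le2\varphi(tz)$. Thus $\psi(u)\le(tz-w)\varphi(tz)/(z\varphi(z))$, which is (8).

For sharpness, use the matrices of Proposition 1 with $\eta$ rational. For any $z'>z$, the vector equal to $z'$ on the first block and to $+\infty$ on the second is valid when $\rho$ is close to 1. Hence the supremum in (7) is at least $\eta(1-z/x)$, and the supremum in (8) is at least $\eta$ whenever $x>tz$.

Suppose that $\eta<h(tz)/(h(tz)+h(z))$. As $y\ge z$, (6) gives $h(x)\le\frac{\eta}{1-\eta}h(z)<h(tz)$, so $x>tz$. Claim 2 follows, because $h(tz)\to0$ and $h(tz)/h(z)\sim(1-\alpha)\,t\,e^{-(t^2-1)z^2/2}$ as $t\to\infty$.

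Now fix $\eta$ and let $\alpha\to0$. Then $x,y\ge z\to\infty$ and $x\varphi(x)/(y\varphi(y))\to\eta/(1-\eta)$. The derivative of $\log(u\varphi(u))$ is $1/u-u$, so $|x-y|=O(1/z)$. The equivalence $\bar\Phi(u)\sim\varphi(u)/u$ then gives $\bar\Phi(x)/\bar\Phi(y)\to\eta/(1-\eta)$.

The constraint gives $\bar\Phi(x)+\bar\Phi(y)\sim\bar\Phi(z)$. Hence $\bar\Phi(x)\sim\eta\bar\Phi(z)$, that is, $z(x-z)\to\log(1/\eta)$. Therefore

$$\eta(1-z/x)\sim\eta\log(1/\eta)/z^2,$$

and $\eta$ may be taken arbitrarily close to $1/e$. For the right side of (7), we have $\Delta_0\sim1/w$, $\varphi(w+\Delta_0)\sim w\alpha/e$ and $2\varphi(z)\sim z\alpha$. It is thus asymptotic to $1/(ez^2)$, which proves claim 1. □

**Proof (Lemma 1)** The event $\max_j|W_j|\le L$ has probability at least $1-2p\bar\Phi(L)\to1$. On it, $|Z_j|\le|\xi|+R$ for $j\in A$ and $|Z_j|\le|\xi'|+1$ for $j\in B$. Since $R\to\infty$,

$$\mathbb P\big(\max_j|Z_j|>R+z+1\big)\le2\bar\Phi(z+1)+o(1),$$

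which is less than $\alpha$ for large $p$. □

**Proof (Lemma 2)** All estimates below are uniform in the choice of $b^*$.

*Step 1: $\kappa=O(1/m)$.* Put $v'=g_B(b^*)$. By (14) and the concavity of $g_B$ between $b^*/2$ and $b^*$,

$$m\kappa\le\varphi(v')\sum_{j\in B}b_j^*\,\partial_jg_B(b^*)\le2\varphi(v')\big(v'-g_B(b^*/2)\big).$$

We have $g_B(b^*/2)\ge g_B(\tfrac z2\mathbf 1)$. The latter tends to the finite limit $\Phi^{-1}(G(z/2))$, because $\max_j|W_j|/p\to0$ in probability. As $\varphi(v')$ and $v'\varphi(v')$ are bounded, $m\kappa=O(1)$.

*Step 2: $\sum_{j\in A}1/b_j^*=O(p/R)$.* Let $k$ be the number of $j\in A$ with $b_j^*\le R/2$. Given $\xi$, the corresponding $Z_j$ are independent, and each lies in $[-R/2,R/2]$ with probability at most $G(L/2)$. Hence

$$1/2\le1-\alpha\le\exp\big(-2k\bar\Phi(L/2)\big).$$

Since $\bar\Phi(L/2)=p^{-1/4+o(1)}$, we get $k\le\sqrt p$ for large $p$. The sum is then at most $\sqrt p/z+2p/R=O(p/R)$.

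*Step 3: the error rate on $A$ is small.* Put $v=g_A(b^*)\ge w\ge0$. Part 2 of Lemma A gives $\sum_{j\in A}\partial_jF_A(b^*)\ge\varphi(v)$. The blocks are independent, so at $b^*$ we have $\partial_jF=F_B\,\partial_jF_A\ge\frac12\partial_jF_A$ for $j\in A$. By Lemma B and the first two steps,

$$\varphi(v)\le2\kappa\sum_{j\in A}\frac1{b_j^*}=O\Big(\frac{p}{mR}\Big)=O\big(\ell^2e^{-\ell^2/2}\big).$$

Therefore $v\ge(1-o(1))\ell$.

*Step 4: conclusion.* Suppose that $m$ indices of $A$ satisfy $b_j^*\le R+(1-s)\ell$. The quantity $m\bar\Phi(L-1)$ is of order $e^L/(\ell L)$ and tends to infinity. So, for large $p$, with probability at least $1/2$ one of these indices has $W_j>L-1$. If in addition

$$\xi>u:=\frac{(1-s)\ell+1/\ell}{\sqrt{1-\ell^{-2}}},$$

then $Z_j>R+(1-s)\ell\ge b_j^*$. By independence, $\bar\Phi(v)=1-F_A(b^*)\ge\bar\Phi(u)/2$. Since $u\sim(1-s)\ell$, this contradicts Step 3 for large $p$. □

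**Proof (Proposition 2)** Take $s=(1-r)/3$ and $c_p=R+s\ell$. Lemma 1 gives $\mathrm{Pow}(b^{\rm T},c_p)\ge\Phi(s\ell-z-1)\to1$. Since $c_p+r\ell=R+(1-2s)\ell$, Lemma 2 gives

$$\mathrm{Pow}(b^*,c_p+r\ell)\le2m/p+\Phi(-s\ell)\to0.\qquad\square$$

**Proof (Theorem 2)** Only the indices in $S=\{i:b_i+\Delta\le b_i^*\}$ contribute to $\mathcal L$. By Lemma A, $g_S(b^*)\ge w+\Delta$. Lemma C then gives

$$\frac1p\sum_{i\in S}\frac{\Delta}{b_i+\Delta}\le\frac1p\sum_{i\in S}\Big(1-\frac{b_i}{b_i^*}\Big)\le\frac{\Delta\,\varphi(w+\Delta)}{2z\varphi(z)}. \tag{15}$$

Since $u\bar\Phi(u)\le1$ for all real $u$, we have, for $i\in S$,

$$(b_i+\Delta)\Phi(c-b_i)=(c+\Delta)\Phi(c-b_i)+(b_i-c)\bar\Phi(b_i-c)\le c+\Delta+1 .$$

Divide by $b_i+\Delta$, sum over $S$ and apply (15). This proves (9).

For the upper bound on the delay, fix $s>0$. Let $\Delta=(1+s)\ell$ and $\bar c=z_{\alpha/p}+z_\tau$. For $c\le\bar c$, the right side of (9) is $O\big((\log p)^{1/2-(1+s)^2/2}\big)$, hence at most $\tau/2$ for large $p$. For $c>\bar c$, compare with Bonferroni's vector at $\bar c$:

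$$\mathrm{Pow}(b^*,c+\Delta)\ge\mathrm{Pow}(b^*,\bar c+\Delta)\ge\Phi(z_\tau)-\tau/2=1-\tau .$$

Thus, for large $p$, $D_\tau(b^*)\le(1+s)\ell$ for every $C$. Conversely, for each $r<1$, Proposition 2 gives $D_\tau(b^*)\ge r\ell$ when $C=C_p$ and $p$ is large. □

**Proof (Theorem 3)** Put $U_i=\log|Z_i|$. These variables are integrable and have a positive joint density on $\mathbb R^p$.

*Reduction to $J$.* Let $U=\max_i(U_i+\log\delta_i)$. The convex function $s\mapsto s+\alpha^{-1}\mathbb E(U-s)_+$ has derivative $1-\alpha^{-1}\mathbb P(U>s)$. Its only minimizer is therefore $s=\log\lambda_\alpha(\delta)$, where its value is $\alpha^{-1}\int_0^\alpha\log\lambda_u(\delta)\,du$. Hence

$$V(\delta)=p\,\min_sJ(s\mathbf 1-\log\delta).$$

So the possible vectors $\log b^\circ$ are exactly the minimizers of $J$.

*Existence.* The function $J$ is finite and convex. With $\mu=\max_i(-x_i)_+$, we have

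$$J(x)\ge\frac1p\sum_i(x_i)_++\Big(\frac1\alpha-1\Big)\mu-\frac1\alpha\,\mathbb E\max_i|U_i| .$$

Thus $J(x)\to\infty$ as $\|x\|\to\infty$, and the minimum is attained.

*Equal shares.* Consider the disjoint events

$$E_i(x)=\big\{U_i-x_i>0\ \text{ and }\ U_i-x_i>U_j-x_j\text{ for all }j\ne i\big\}.$$

Ties have probability zero, so dominated convergence gives $\partial_iJ(x)=1/p-\mathbb P(E_i(x))/\alpha$. At a minimizer, each $E_i$ has probability $\alpha/p$.

Up to a null set, the union of the $E_i$ is the complement of the acceptance region. Hence $F(b^\circ)=1-\alpha$. Since $E_i\subset\{|Z_i|>b_i^\circ\}$, we obtain (12). Taking $S=\{i\}$ gives $b_i^\circ\le z_{\alpha/p}$.

*Uniqueness and monotonicity.* Let $x$ and $x'$ be minimizers at levels $\alpha\le\alpha'$, and suppose that $S=\{i:x_i'>x_i\}$ is nonempty. Up to a null set, $\bigcup_{i\in S}E_i(x)$ is the event

$$\Omega(x)=\Big\{\max_{i\in S}(U_i-x_i)>\max\big(0,\ \max_{j\notin S}(U_j-x_j)\big)\Big\}.$$

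By the definition of $S$, $\Omega(x')\subset\Omega(x)$. Fix $i\in S$. The difference $\Omega(x)\setminus\Omega(x')$ contains the event that $x_i<U_i<x_i'$ and $U_j<\min(x_j,x_j')$ for all $j\ne i$. This event has positive probability, so $\alpha'|S|/p<\alpha|S|/p$, a contradiction. Thus $x'\le x$. Taking $\alpha'=\alpha$ and exchanging $x$ and $x'$ gives uniqueness.

*The bounds (13).* For $S=\{i:tb_i\le b_i^\circ\}$, inequality (12) and Lemma A give

$$\alpha|S|/p\le1-F_S(tb)\le2\bar\Phi(tz).$$

For $S=\{i:b_i+\Delta\le b_i^\circ\}$, they give

$$\alpha|S|/p\le1-F_S(b+\Delta\mathbf 1)\le\bar\Phi(w+\Delta).$$

For this second set, $\mathcal L\le|S|/p$. The bound on the delay follows by solving $\bar\Phi(w+\Delta)=\alpha\tau$.

*Optimality.* Take $p=\lceil\log(1-\alpha)/\log G(tz)\rceil$ and $C=Id_p$. Any finite valid $a$ satisfies $\prod_iG(a_i)\ge1-\alpha\ge G(tz)^p$, so $a_i\ge tz$ for some $i$. The vector $b$ equal to $z$ at $i$ and to $+\infty$ elsewhere is valid. Therefore

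$$N_t(a,b)\ge\frac1p\sim\frac{2\bar\Phi(tz)}{-\log(1-\alpha)}\qquad(t\to\infty).\qquad\square$$

**Proof (Proposition 3)** Write $b^{\rm T}=q\mathbf 1$. Since $q\le z_{\alpha/p}$, we have $D_\tau(b^{\rm T})\le z_{\alpha/p}+z_\tau\sim L$.

For the converse, take $k=\lceil p/\log p\rceil$ and $C=\mathrm{diag}(M_{p-k}(1-p^{-2}),Id_k)$. The inequality $G(q)^k\ge1-\alpha$ gives $q\ge(1-o(1))L$. Let $b$ equal $z+1$ on the first block and $+\infty$ on the second. Its coverage tends to $G(z+1)$, so it is valid for large $p$.

Then $N_t(b^{\rm T},b)\to1$ and $\mathrm{Pow}(b,\ell)\to1$, whereas $\mathrm{Pow}(b^{\rm T},\ell+rL)\to0$ for each $r<1$. □

**Proof (Proposition 4)** Draw $i$ uniformly in $\mathcal A$, and put $I=\mathcal A^c\cup\{i\}$. The set $I$ is uniform among sets of size $p-k+1$, and given $I$, the index $i$ is uniform in $I$.

If $\mathcal H_i$ is rejected with the right sign, then either $\mathrm{sign}(\theta_i)T_i>b_i^I$, or $|Z_j|>b_j^I$ for some $j\in I\setminus\{i\}$. Given $(I,i)$, the first event has probability $\Phi(c-b_i^I)$ and the second has probability at most $\alpha$.

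Extended by $+\infty$ outside $I$, the vector $b^I$ is valid. Since $i$ is uniform on $[\![1,p]\!]$,

$$\mathrm{Pow}_k^{\rm cl}(c)\le\alpha+\mathbb E\,\Phi(c-b_i^I)\le\alpha+\mathrm{Pow}(a,c+\Delta)+\frac{p}{p-k+1}\,\mathbb E\,\mathcal L(a,b^I;c,\Delta).$$

Apply (9) or (13) to the last term. □

## References

F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20:61–76, 1998.

P. Bastian. Fair confidence bands for rough functional data. arXiv:2612.14908, 2026.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

A. Ehrhard. Symétrisation dans l'espace de Gauss. *Mathematica Scandinavica*, 53:281–301, 1983.

B. Fain, A. Goel, and K. Munagala. The core of the participatory budgeting problem. In *Web and Internet Economics (WINE)*, 2016.

S. Holm. A simple sequentially rejective multiple test procedure. *Scandinavian Journal of Statistics*, 6(2):65–70, 1979.

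R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. *The Annals of Probability*, 27(4):1922–1938, 1999.

E. L. Lehmann, J. P. Romano, and J. P. Shaffer. On optimality of stepdown and stepup multiple test procedures. *The Annals of Statistics*, 33(3):1084–1108, 2005.

D. Liebl and M. Reimherr. Fast and fair simultaneous confidence bands for functional parameters. *Journal of the Royal Statistical Society, Series B*, 85(3):842–868, 2023.

R. Marcus, E. Peritz, and K. R. Gabriel. On closed testing procedures with special reference to ordered analysis of variance. *Biometrika*, 63(3):655–660, 1976.

N. Meinshausen, M. H. Maathuis, and P. Bühlmann. Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *The Annals of Statistics*, 39(6):3369–3391, 2011.

J. L. Montiel Olea and M. Plagborg-Møller. Simultaneous confidence bands: theory, implementation, and an application to SVARs. *Journal of Applied Econometrics*, 34(1):1–17, 2019.

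D. Q. Naiman. Average width optimality of simultaneous confidence bounds. *The Annals of Statistics*, 12(4):1199–1214, 1984.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41, 2000.

J. P. Romano and M. Wolf. Exact and approximate stepdown methods for multiple hypothesis testing. *Journal of the American Statistical Association*, 100(469):94–108, 2005.

S. Rosset, R. Heller, A. Painsky, and E. Aharoni. Optimal and maximin procedures for multiple testing problems. *Journal of the Royal Statistical Society, Series B*, 84(4), 2022.

V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Zapiski Nauchnykh Seminarov LOMI*, 41:14–24, 1974.

P. J. C. Tardivel, R. Servien, and D. Concordet. A powerful multiple testing procedure in linear Gaussian model. Preprint.

P. J. C. Tardivel, R. Servien, and D. Concordet. Powerful multiple testing procedures derived from hyperrectangular confidence regions having a minimal volume. *Journal de la Société Française de Statistique*, 162(1), 2021.
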